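# Two Envelopes: A Short Proof that Stochastic and Exact Gradient Descent Share Their Limit Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Kumar, Beutel, Ho and Xing on their algorithm Fugue says that stochastic and exact gradient descent converge to the same set of limit points when the errors are martingale differences of bounded variance. We give a short proof. One inequality shows that a Moreau envelope of the objective converges along the iterates. We apply it to two envelopes and subtract. The difference must tend to zero, and this forces every limit point to be stationary. The proof needs no limiting differential equation, no estimate of accumulated noise and no crossing argument. It covers projections and nonsmooth losses at no extra cost, and its only outside tool is supermartingale convergence.

## 1 Introduction

Stochastic gradient descent (SGD) replaces the gradient of an objective by a cheap, noisy estimate. A basic question is whether the noise changes where the method can end up. Theorem 1 of Kumar *et al.* [7] says that it does not: the stochastic and exact updates "converge to the same set of limit points" if the errors are martingale differences of bounded variance and the step sizes satisfy $\sum\eta_t^2<\infty$. The authors add that the result extends to projected updates.

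The printed statement is informal, and it is false if read as a comparison of two runs from one starting point (Section 5). We prove it in the sense its authors explain, that the two methods find the same set of optima. Precisely, the limit points of exact descent, over all starting points, form the stationary set, and almost surely every limit point of SGD lies in this set.

We keep the noise hypotheses unchanged and make explicit two conditions that [7] leaves unstated.

- The steps satisfy $\sum\eta_t=\infty$. Section 4.2 treats the degenerate opposite case.
- The objective satisfies a regularity condition, either globally or on bounded sets. In the second case the conclusion concerns bounded runs. Every objective in [7] is covered, and Section 5 shows that some stability condition is unavoidable.

The convergence result is known in this form. Our contribution is the proof, which replaces the harder half of the usual argument by a subtraction.

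## 2 Related Work

One family of proofs compares the iterates with a differential equation. Kumar *et al.* describe their argument as an asymptotic cancellation of errors, and appeal to Arzelà–Ascoli and Kushner and Yin [8] for projections. (Their details are in a supplement that we have not consulted.) A complete version of this method appears in Davis *et al.* [5]. It interpolates the iterates, extracts limiting trajectories, and runs a non-escape argument under a Sard-type condition. It reaches some nonsmooth objectives that we do not, but it is much longer.

A second family works in discrete time. Bertsekas and Tsitsiklis [1] treat unconstrained objectives with Lipschitz gradient, even without a lower bound. The simplest earlier proof we know is that of Orabona [11], for objectives bounded below. It has three parts: a descent inequality gives $\sum\eta_t\|\nabla L(\psi_t)\|^2<\infty$; martingale convergence controls the accumulated noise; and a crossing lemma shows that the gradient norm cannot pass between two levels infinitely often. Recent work still ends by controlling these oscillations [10]. Our proof has an analogue of the first part and dispenses with the other two. Bottou [2] (see also [3]) avoids crossings by showing that $\|\nabla L\|^2$ itself converges, at the price of assumptions on higher derivatives. We follow that plan with a different quantity and need no such assumptions.

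Finally, Davis and Drusvyatskiy [4] introduced the Moreau envelope as a potential for projected stochastic subgradient methods, and Step 1 below is a variant of their calculation. The closest work is that of Li and Milzarek [9], who prove almost sure stationarity using one envelope. They observe that its values converge, but they conclude through the Lipschitz continuity of its gradient, a martingale decomposition of the steps, and a crossing argument. Ou *et al.* [12] use one time-varying envelope to obtain rates for convex problems. Subtracting two regularized optimal values, as in Eq. (5), is the idea behind the D-gap function for variational inequalities [13, 15]. We have not seen it used to remove the crossing argument from the analysis of SGD.

## 3 Two Envelopes — Convergence by Subtraction

Let $C\subseteq\mathbb R^d$ be nonempty, closed and convex, let $\Pi$ be the Euclidean projection onto $C$, and let $L:\mathbb R^d\to\mathbb R$ be continuous. From a fixed $\psi_0\in C$, the *stochastic run* is

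$$\psi_{t+1}=\Pi\big(\psi_t-\eta_t\nabla L(\psi_t)+\eta_t\varepsilon_t\big).\tag{1}$$

Here $\varepsilon_t$ is the exact gradient minus the stochastic one. The choice $C=\mathbb R^d$ gives the unprojected update of [7, Theorem 1]. An *exact run* follows Eq. (1) with $\varepsilon_t=0$, from any starting state and time. If $L$ is not differentiable, $\nabla L$ denotes a fixed Borel choice of subgradient.

**High-level overview.** Descent arguments show that $\sum\eta_tG(\psi_t)<\infty$ for some measure $G\ge0$ of non-stationarity. Alone, this gives only $\liminf G(\psi_t)=0$, and the work in earlier proofs lies in turning this into a limit. That work disappears if $G$ is the difference of two quantities already known to converge. The Moreau envelopes of $L$ supply a whole family of such quantities, and we use two of them.

## 4 Theoretical Analysis

**Definition 1: Stationary set.** $S$ is the set of $x\in C$ such that $L(y)\ge L(x)-o(\|y-x\|)$ as $y\to x$ in $C$.

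For differentiable $L$, this says that $\langle\nabla L(x),y-x\rangle\ge0$ for all $y\in C$. Equivalently, $\Pi(x-\eta\nabla L(x))=x$ for all $\eta>0$. When $C=\mathbb R^d$, it says that $\nabla L(x)=0$.

**Definition 2: Regular objective.** $L$ is *regular* on a set $B$ if there are constants $K>0$ and $m$ such that, for all $x,y\in B$,

$$L(y)\ge L(x)+\langle\nabla L(x),y-x\rangle-\tfrac K2\|y-x\|^2,\tag{2}$$

$$\|\nabla L(x)\|^2\le 2K\,(L(x)-m).\tag{3}$$

A function that is bounded below and has a Lipschitz gradient is regular on $\mathbb R^d$. A function with a locally Lipschitz gradient is regular on bounded sets. So are all three objectives of [7], including their $\ell_p$ and $\ell_1$ terms. Appendix B checks these facts.

**Assumption 1: Noise and steps.** Let $\mathcal F_t$ be the history before step $t$, so that $\varepsilon_t$ is $\mathcal F_{t+1}$-measurable, and write $E_t=E[\,\cdot\mid\mathcal F_t]$. As in [7]:

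- $E_t\varepsilon_t=0$.
- $E\|\varepsilon_t\|^2\le D$.
- The step sizes are positive constants with $\sum\eta_t^2<\infty$.

Our one tool is the following form of supermartingale convergence. Appendix A derives it in a few lines from Doob's theorem.

**Lemma 1** (Robbins and Siegmund [14]). *Let $Z_t,b_t,c_t$ be finite, nonnegative and $\mathcal F_t$-measurable, and let $a_t\ge0$ be constants. Suppose that $\sum a_t<\infty$, $\sum Eb_t<\infty$ and*

$$E_tZ_{t+1}\le(1+a_t)Z_t-c_t+b_t.$$

*Then, almost surely, $Z_t$ has a finite limit and $\sum c_t<\infty$.*

### 4.1 Convergence to the stationary set

**Theorem 1.** *Let Assumption 1 hold, and let $\sum\eta_t=\infty$.*

*(a) If $L$ is regular on $C$, then almost surely every limit point of the stochastic run lies in $S$.*

*(b) If $L$ is regular on each bounded subset of $C$, the same holds almost surely on the event that the run is bounded.*

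*(c) These conclusions also hold for exact runs. If $L$ is differentiable, $S$ is exactly the set of limit points of exact runs (of bounded exact runs, in case (b)).*

**Proof.** (a) Subtract $m$ from $L$, so that $m=0$ and $L\ge0$ on $C$. For $\rho\in\{K,2K\}$ and $x,y\in C$, put

$$q_y(x)=L(y)+\tfrac\rho2\|x-y\|^2,\qquad \varphi_\rho(x)=\min_{y\in C}q_y(x).$$

The function $\varphi_\rho$ is a Moreau envelope. The minimum exists because $L$ is continuous and nonnegative on $C$, and clearly $0\le\varphi_K\le\varphi_{2K}\le L$.

*Step 1: one inequality.* Write $g_t=\nabla L(\psi_t)$ and $b_t=\frac\rho2\eta_t^2E_t\|\varepsilon_t\|^2$, and fix $y\in C$. Projection does not increase the distance to $y$, and $E_t\varepsilon_t=0$. Hence

$$\begin{aligned}
E_t\,\varphi_\rho(\psi_{t+1})
&\le L(y)+\tfrac\rho2E_t\|\psi_t-y-\eta_tg_t+\eta_t\varepsilon_t\|^2\\
&=q_y(\psi_t)+\rho\eta_t\langle g_t,y-\psi_t\rangle+\tfrac\rho2\eta_t^2\|g_t\|^2+b_t\\
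&\le q_y(\psi_t)+\rho\eta_t\big(q_y(\psi_t)-L(\psi_t)\big)+\rho K\eta_t^2L(\psi_t)+b_t.
\end{aligned}$$

The last line uses Eqs. (2), (3) and $\rho\ge K$. Take the infimum over a countable dense set of $y\in C$ and rearrange:

$$E_t\,\varphi_\rho(\psi_{t+1})\le(1+\rho K\eta_t^2)\,\varphi_\rho(\psi_t)-\rho\eta_t(1-K\eta_t)\,(L-\varphi_\rho)(\psi_t)+b_t.\tag{4}$$

From some time on, $K\eta_t\le\frac12$, and Lemma 1 applies. So almost surely, for both values of $\rho$,

$$\varphi_\rho(\psi_t)\text{ converges}\qquad\text{and}\qquad\sum_t\eta_t\,(L-\varphi_\rho)(\psi_t)<\infty .$$

*Step 2: subtraction.* Fix such an outcome and let $G=\varphi_{2K}-\varphi_K$. Then $G(\psi_t)$ converges. Since $0\le G\le L-\varphi_K$, we also have $\sum\eta_tG(\psi_t)<\infty$. As $\sum\eta_t=\infty$, the limit is zero.

Let $p_t$ attain the minimum defining $\varphi_{2K}(\psi_t)$. Using $p_t$ as a candidate in the minimum defining $\varphi_K(\psi_t)$ gives

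$$\tfrac K2\|\psi_t-p_t\|^2\le G(\psi_t)\longrightarrow0.\tag{5}$$

If $\psi_t\to x$ along a subsequence, then $p_t\to x$ along it too. For every $y\in C$ we have $L(p_t)\le\varphi_{2K}(\psi_t)\le L(y)+K\|\psi_t-y\|^2$. In the limit, $L(x)\le L(y)+K\|x-y\|^2$. Thus $x\in S$.

(b) For an integer $n>\|\psi_0\|$, run Eq. (1) with the same errors on $C_n=C\cap\{\|x\|\le n\}$. Part (a) applies to this run. On the event $\sup_t\|\psi_t\|<n$ it equals the original run, because a nearest point of $C$ that lies in $C_n$ is also the nearest point of $C_n$. At points of norm less than $n$, stationarity on $C_n$ and on $C$ coincide. Take the union over $n$.

(c) Exact runs are the case $\varepsilon_t=0$. Conversely, for differentiable $L$, the exact run started at a point of $S$ stays there. ∎

In particular, almost every bounded run satisfies $\operatorname{dist}(\psi_t,S)\to0$. If $S$ is a single point, bounded stochastic and exact runs therefore converge to the same point. For the topic model of [7], $C$ is compact, so part (a) applies with no further condition.

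The classical conclusion of [11] also follows, without bounded iterates. If $C=\mathbb R^d$, $L$ is bounded below and $\nabla L$ is $K$-Lipschitz, then $\nabla L(p_t)=2K(\psi_t-p_t)$. So Eq. (5) gives $\|\nabla L(\psi_t)\|\le3K\|\psi_t-p_t\|\to0$.

### 4.2 Summable step sizes

The statement in [7] formally allows $\sum\eta_t<\infty$. Limit points of SGD are then still limit points of exact descent, but for a reason unrelated to optimization.

**Proposition 2.** *If $\sum\eta_t<\infty$, $C=\mathbb R^d$ and $\nabla L$ is locally Lipschitz, then every point of $\mathbb R^d$ is the limit of an exact run.*

The proof is in Appendix C. Assuming $\sum\eta_t=\infty$ thus discards only a case in which the assertion is empty.

### 4.3 Projections between sub-epochs

The text of [7] projects after each update, as in Eq. (1). Its pseudocode instead projects once per sub-epoch. The same proof handles this variant.

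**Proposition 3.** *Let Assumption 1 hold, let $\sum\eta_t=\infty$, and let $L$ be regular on bounded subsets of $\mathbb R^d$. Allow the projection at step $t$ to be skipped by an $\mathcal F_{t+1}$-measurable choice, provided that for some constant $N$ it is applied at least once in any $N$ consecutive steps. Then the conclusion of Theorem 1(b) holds.*

The proof is in Appendix D. Skipped projections only add a summable error to Eq. (4).

## 5 Examples

Three examples show why the printed statement must be made precise. In each, $C=\mathbb R$ and $\psi_0=0$ is a global minimizer, so the exact run from $\psi_0$ stays at $0$. The first error is $\pm a$ with equal probabilities and all later errors vanish, so Assumption 1 holds.

**Individual runs can disagree.** Take $L=1-\cos x$, $\eta_t=1/(t+1)$ and $a=2\pi$. The stochastic run moves to $\pm2\pi$ and stays there. Both runs end in $S$, but at different points.

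**Summable steps can stall.** Take $L=x^2/2$, $\eta_t=2^{-t-1}$ and $a=1$. The stochastic run tends to $\pm\frac12\prod_{t\ge1}(1-\eta_t)\ne0$, which is not stationary.

**Stability is needed.** Take $L=x^4/4$, $\eta_t=1/(t+1)$ and $a=3$. By induction, $\psi_t^2\ge3(t+1)$ and $|\psi_{t+1}|\ge2|\psi_t|$ for $t\ge1$. The stochastic run has no limit point.

**Discussion.** Table 1 lists the ingredients of each proof. Ours uses the definition of the envelope and none of its theory: it never needs $\varphi_\rho$ to be differentiable or $p_t$ to be unique. It also never compares iterates more than one step apart in proving Theorem 1.

| | ODE method [5, 8] | Orabona [11] | Li–Milzarek [9] | Theorem 1 |
|---|---|---|---|---|
| Covers projections | yes | no | yes | yes |
| Needs limiting trajectories | yes | no | no | no |
| Needs control of accumulated noise | yes | yes | yes | no |
| Needs a crossing or non-escape argument | yes | yes | yes | no |
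| Needs a Lipschitz gradient of $L$ or its envelope | no | yes | yes | no |

Table 1: Ingredients of the convergence proofs.

The martingale property is a hypothesis here, as it is in [7, Theorem 1]. We do not claim that any particular block schedule satisfies it, and we do not address the variance formulas of that paper.

## Appendix

### A Proof of Lemma 1

This is the standard argument. Doob's theorem [6] states that a supermartingale $M_t$ with $\sup_tE\max(-M_t,0)<\infty$ has a finite limit almost surely.

By restricting to the events $\{Z_0\le n\}$, we may assume that $Z_0$ is bounded. The hypothesis then makes every $Z_t$ and $c_t$ integrable. The products $P_t=\prod_{s<t}(1+a_s)$ increase to a finite limit, and

$$M_t=\frac{Z_t}{P_t}+\sum_{s<t}\frac{c_s-b_s}{P_{s+1}}$$

is a supermartingale bounded below by the integrable variable $-\sum b_s$. So $M_t$ converges almost surely, and hence so does $Z_t/P_t+\sum_{s<t}c_s/P_{s+1}$. Both terms are nonnegative and the second is nondecreasing, so each converges. ∎

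### B Regular objectives

Suppose that $L\ge m$ and $\nabla L$ is $K$-Lipschitz on $\mathbb R^d$. Taylor's inequality gives Eq. (2). It also gives $m\le L(x-\nabla L(x)/K)\le L(x)-\|\nabla L(x)\|^2/(2K)$, which is Eq. (3).

On a ball where $L$ and $\nabla L$ are bounded, Eq. (3) holds with $m=\inf L-1$ and $K$ large. If $\nabla L$ is locally Lipschitz, Eq. (2) again follows from Taylor's inequality.

The objectives of [7] are $\|Y-\pi\beta\|_p^p$ with $p\ge1$, $\frac12\|Y-D\alpha\|_2^2+\lambda\|\alpha\|_1$, and $\frac12\|Y-\theta B\theta^\top\|_2^2$, in that paper's notation. Their constraint sets are closed and convex. Each objective has the form $h\circ F$, with $h$ finite and convex and $F$ polynomial. Its (sub)gradient is $\nabla L(x)=F'(x)^\top v$, where $v$ is a subgradient of $h$ at $F(x)$. On a ball, $v$, $F'$ and $F''$ are bounded. Hence $\nabla L$ is bounded and, for $K$ large,

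$$L(y)-L(x)\ge\langle v,F(y)-F(x)\rangle\ge\langle\nabla L(x),y-x\rangle-\tfrac K2\|y-x\|^2 .$$

### C Proof of Proposition 2

Fix $z$, and let $M$ bound both the norm and the Lipschitz constant of $\nabla L$ on the closed unit ball $B$ around $z$. Choose $T$ with $M\sum_{t\ge T}\eta_t\le\frac12$. The map

$$(u_t)_{t\ge T}\longmapsto\Big(z+\sum_{s\ge t}\eta_s\nabla L(u_s)\Big)_{t\ge T}$$

is a contraction of the $B$-valued sequences in the supremum norm. Its fixed point satisfies $u_{t+1}=u_t-\eta_t\nabla L(u_t)$ and $u_t\to z$. ∎

### D Proof of Proposition 3

Localize as in Theorem 1(b). With $B=\{\|x\|\le n\}$, project onto $C_n$ when the original run projects, and onto $B$ when it skips. The two runs agree on the event $\sup_t\|\psi_t\|<n$, so it suffices to treat the new run.

Use the regularity constants of $B$, normalized to $m=0$. On $B$, Eq. (3) bounds $\nabla L$, and Eq. (2) then shows that $L$ is Lipschitz. Define $\varphi_\rho$ on $B$ by minimizing over $y\in C_n$. Neither projection increases the distance to such a $y$, so Eq. (4) still holds.

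The only change is that $L-\varphi_\rho$ may now be negative. Put $\delta_t=\operatorname{dist}(\psi_t,C_n)$. Taking $y$ to be the nearest point of $C_n$ gives $\varphi_{2K}(\psi_t)\le L(\psi_t)+\kappa\delta_t$ for a constant $\kappa$. Summing the steps since the last projection onto $C_n$, or since time $0$, gives

$$\delta_t\le\sum_{\max(0,t-N)\le s<t}\eta_s\|g_s-\varepsilon_s\|.$$

Since $E\|g_s-\varepsilon_s\|$ is bounded and $2\eta_s\eta_t\le\eta_s^2+\eta_t^2$, we obtain $\sum\eta_tE\delta_t<\infty$.

In Eq. (4), replace $(L-\varphi_\rho)(\psi_t)$ by the nonnegative quantity $(L-\varphi_\rho)(\psi_t)+\kappa\delta_t$, and replace $b_t$ by $b_t+\rho\kappa\eta_t\delta_t$. The inequality remains true, and Lemma 1 applies as before. Since $0\le G(\psi_t)\le(L-\varphi_K)(\psi_t)+\kappa\delta_t$, Step 2 goes through unchanged. The limit points lie in $C_n$ because each $p_t$ does. ∎
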